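# How much do K latent classes explain? The gain of Kullback–Leibler nonnegative tensor factorization and a threshold at the order of the tensor

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonnegative Tensor Factorization (NTF) with the Kullback–Leibler (KL) divergence fits a mixture of $K$ product distributions to a probability tensor of order $n$. We ask how much the optimal error falls as $K$ grows. For every tensor and every $K\ge2$, we determine the gain of $K$ classes over one class, up to factors that depend only on the format (the mode sizes). It is the part of the rank-one error carried by underestimated cells, plus the largest total correlation among $K$ modes. Consequently, in a fixed format with all mode sizes at least two, $K$ classes are guaranteed to remove a fixed fraction of the rank-one error if and only if $K\ge n$. For $2\le K\le n$, a rank-one error $e$ guarantees a gain of order $e^{2-K/n}$, and this exponent is optimal. When all modes have size at least $n$, we find all the combinations of orders of magnitude that the gains can have. For matrices with smaller dimension $m\ge K$, the guaranteed fraction is exactly $(K-1)/(m-1)$.

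**Keywords** Nonnegative Tensor Factorization · Nonnegative Matrix Factorization · Kullback–Leibler divergence · Total correlation · Latent class models

## 1 Introduction

Nonnegative Matrix Factorization (NMF) with the KL divergence was popularized by Lee and Seung (2000). Finesso and Spreij (2006) lifted it to a double minimization in the sense of Csiszár and Tusnády (1984). Zafeiriou and Petrou (2011) extended the lifting to tensors of any order, and observed that their formula for the gain of one *iteration* does not depend on the order. They also discussed optimal solutions in which a latent class is empty. Neither of these two papers quantifies the gain of one more *class*.

The lifting gives this gain a simple meaning. The optimal error with $K$ classes is the least total correlation that remains after conditioning on a variable with $K$ values. We therefore ask which dependence $K$ classes can explain, and how little that can be. The answer depends sharply on the order of the tensor.

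Explained total correlation is the objective of Ver Steeg and Galstyan (2014). Montúfar et al. (2013) bound the largest KL error of a mixture of $K$ product distributions, using partitions into boxes. Austin (2020) approximates distributions of small dual total correlation by mixtures of nearly product measures. These bounds are absolute, and do not compare the error with that of one class.

Relative bounds are known in two neighbouring settings. For matrices with $m$ rows, Proposition 1 of Bhatt et al. (2021) implies that clustering the rows into $K$ groups explains a fraction $(K-1)/m$ of the mutual information. In unconstrained least squares, every added term removes a fraction of the error that depends only on the format. This is measured by the best rank-one approximation ratio (Li et al. 2018; Kozhasov and Tonelli-Cueto 2022). Khalafyan et al. (2025) observed that NMF tends to fit positively correlated entries better than others. Our main theorem exhibits a related asymmetry for tensors.

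Our main tool is an inequality for the marginals of a mixture. It is known that low-order moments determine a mixture of few product distributions (Chen and Moitra 2019). It is also known that an irreducible exact identity among few rank-one tensors involves few modes (Lovitz and Petrov 2023; Wang and Yuan 2026). We need an estimate that is multiplicative and uniform in the marginal probabilities, and nonnegativity provides a one-sided one.

The contributions are the following. Throughout, all mode sizes are at least two.

- We give a closed expression for the optimal gain of $K\ge2$ classes, valid for every tensor up to factors depending only on the format (Theorem 3.1).
- We find the sharp relations between the gains of different numbers of classes. They are the only relations between their orders of magnitude when all modes have size at least $n$ (Theorem 4.1).
- We show that after any rank $r$, adding $n-1$ classes removes a fraction of the error depending only on $r$ and the format. Adding $n-2$ classes need not, once all modes have size greater than $r$ (Theorem 4.2).
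- We determine the worst-case explained fraction exactly for matrices (Theorem 2.1), and up to factors depending only on $n$ for tensors (Theorem 5.1).

Section 2 introduces the problem and treats matrices. Section 3 contains the formula for the gain. Section 4 studies the error as a function of the rank, and Sect. 5 the explained fraction. Section 6 gives an example and Sect. 7 concludes. The proofs are collected in the Appendices.

## 2 From matrices to tensors

### 2.1 The optimal error

Fix $n\ge2$ and a format $2\le I_1\le\dots\le I_n$. Put
$$M=I_1\cdots I_n,\qquad N=I_1\cdots I_{n-1}.$$
A probability tensor $P$ is the law of a random cell $Y=(Y_1,\dots,Y_n)$. For $S\subseteq[n]=\{1,\dots,n\}$, the subscript $S$ denotes the marginal on the modes in $S$. Let
$$d(a\|b)=a\ln\frac ab-a+b,\qquad D(P\|O)=\sum_y d\big(P(y)\|O(y)\big),$$
with the usual conventions at zero. We say that a tensor has *rank at most $K$* if it is a sum of $K$ nonnegative rank-one tensors. Without the sign constraint we speak of *real rank*. The *optimal error* and the *gain* are
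$$e_K(P)=\min_{\operatorname{rank}O\le K}D(P\|O),\qquad g_K(P)=e_1(P)-e_K(P).\tag{1}$$
Normalizing $O$ to total mass one does not increase the divergence, and the minimum is attained by compactness.

For $K=1$ the minimizer is the product $\Pi$ of the one-mode marginals of $P$. Hence $e_1$ is the *total correlation*
$$\mathrm{TC}(P)=D(P\|\Pi)=\sum_jH(Y_j)-H(Y)\le\ln M .$$
Adding or deleting a zero slice changes no $e_K$. We may therefore assume $\Pi>0$ in proofs, and embed an example in any larger format.

We shall use the inequalities
$$\frac{\min(b,|a-b|)^2}{6b}\le(\sqrt a-\sqrt b)^2\le d(a\|b)\le\frac{(a-b)^2}{b},\qquad a\ge0,\ b>0.\tag{2}$$
The first is checked separately for $a\le2b$ and $a>2b$. The other two follow from $\ln x\le x-1$.

### 2.2 The lifted problem

**Proposition 2.1** *We have*
$$e_K(P)=\min\sum_{l=1}^Ka_l\,\mathrm{TC}(V_l),\tag{3}$$
*where the minimum is over all representations $P=\sum_{l=1}^Ka_lV_l$ as a mixture of probability tensors.*

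Equivalently, $e_K$ is the least value of $\mathrm{TC}(Y|X)=\sum_jH(Y_j|X)-H(Y|X)$ over random variables $X$ with $K$ values. This is Proposition 2.2 of Zafeiriou and Petrou (2011) with the minimization over the factors carried out. The term $\mathrm{TC}(Y|X)$ is omitted from the last expression in their Eq. 72. It does not affect the update rules, but it is the quantity studied here. A proof is included in Appendix A.

### 2.3 The gain of NMF

For $n=2$, the error $e_1$ is the mutual information of the row and the column.

**Theorem 2.1** *Let $n=2$ and $m=I_1$. For every $P$ and $1\le K\le m$,*
$$e_K(P)\le\frac{m-K}{m-1}\,e_1(P).$$
*The constant cannot be lowered, for any $m$ and $K$.*

The proof is in Appendix B. In particular, the second class always removes a fixed fraction of the error. We shall see that this fails for every $n\ge3$.

## 3 The gain of NTF with K classes

### 3.1 Correcting one box

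A *box* is a product set $B=B_1\times\dots\times B_n$ of cells. It *restricts* mode $j$ if $B_j\ne[I_j]$.

**Lemma 3.1** *Let $K\ge2$ and let $B$ be a box with $\Pi(B)>0$. Suppose that $P(B)\ge\Pi(B)$, or that $B$ restricts at most $K$ modes. Then*
$$g_K(P)\ge d\big(P(B)\|\Pi(B)\big).$$

The proof is in Appendix C. Adding mass to a box takes two classes, whereas the construction that removes mass takes one class for each restricted mode. The next lemma shows that this difference is unavoidable.

### 3.2 A one-sided moment inequality

**Lemma 3.2** *Let $n,K\ge0$ be integers, and for $S\subseteq[n]$ let*
$$\mu(S)=\sum_{l=1}^Ka_l\prod_{j\in S}x_{lj},\qquad a_l\ge0,\ x_{lj}\ge0.$$
*If $c\ge0$ and $|\mu(S)-c|\le\eta$ whenever $|S|\le K$, then $\mu([n])\ge c-3^n\eta$.*

The proof is in Appendix D. To interpret the lemma, let $U$ be a positive product distribution and let $O=\sum_{l\le K}a_l\bigotimes_jq_{lj}$, with probability vectors $q_{lj}$. Taking $x_{lj}=q_{lj}(y_j)/U_j(y_j)$ and $c=1$ gives, for every cell $y$,
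$$1-\frac{O(y)}{U(y)}\le3^n\max_{|S|\le K}\left|1-\frac{O_S(y_S)}{U_S(y_S)}\right|.\tag{4}$$
Thus $K$ classes cannot lower a cell, however rare, by a fixed proportion without changing a marginal on at most $K$ modes by a comparable proportion. There is no such obstacle to raising a cell.

### 3.3 A two-sided formula

Define
$$D_+(P\|U)=\sum_{y:\,P(y)>U(y)}d\big(P(y)\|U(y)\big),\qquad G_K(P\|U)=D_+(P\|U)+\max_{|S|\le K}D(P_S\|U_S),$$
and put $C_n=145\cdot36^n$.

**Theorem 3.1** *For every probability tensor $P$ and every $K\ge2$,*
$$\frac{1}{2M}\,G_K(P\|\Pi)\le g_K(P)\le C_n\,G_K(P\|\Pi),\tag{5}$$
*where $G_K(P\|\Pi)=D_+(P\|\Pi)+\max_{|S|\le K}\mathrm{TC}(P_S)$. Moreover, $g_K(P)\le C_nG_K(P\|U)$ for every positive product distribution $U$.*

The proof is in Appendix E. The gain is the value of a nonconvex problem, but $G_K$ is computed directly from the data. It has two parts. Combinations of symbols that are more frequent than independence predicts are already visible to two classes. The remaining dependence is visible to $K$ classes only through the marginals on $K$ modes.

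## 4 The error as a function of the rank

We write $u\asymp v$ if $u/v$ lies between positive constants that depend only on the format.

### 4.1 The first n classes

**Lemma 4.1** *Let $K\ge2$ and $0\le t\le1$. Let $B$ be a box obtained by fixing the symbols of $L\ge1$ modes, with $d(P(B)\|\Pi(B))\ge t$. Then*
$$g_K(P)\ge\frac{1}{6n^2}\,t^{\max(1,\,2-K/L)} .$$

**Proposition 4.1** *Let $t_2,\dots,t_n\in[0,1]$, with exactly $\nu\ge1$ of them nonzero, and let $I_1>\nu$. There is a probability tensor $P$ such that, for all $K\ge2$,*
$$g_K(P)\asymp\max_{2\le L\le n}t_L^{\max(1,\,2-K/L)} .$$

**Theorem 4.1** *(a) For every $P$ and $2\le K\le n$,*
$$g_K(P)\ge\frac1{6n^2}\left(\frac{e_1(P)}{M}\right)^{2-K/n}.\tag{6}$$
*In no format can the exponent be lowered, even at the cost of the constant.*

*(b) For every $P$ and $2\le K<L\le n$,*
$$\frac1{6n^2}\left(\frac{g_L(P)}{2C_nM}\right)^{2-K/L}\le g_K(P)\le g_L(P).$$

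*(c) Let $I_1\ge n$ and $\alpha_2,\dots,\alpha_n\ge0$. There is a family $(P_\varepsilon)_{0<\varepsilon\le1}$ with $g_K(P_\varepsilon)\asymp\varepsilon^{\alpha_K}$ for all $2\le K\le n$ if and only if*
$$\alpha_L\le\alpha_K\le\left(2-\frac KL\right)\alpha_L\qquad\text{for all }2\le K<L\le n.\tag{7}$$

The three statements are proved in Appendices F, G and H. Larger values of $K$ give no new orders of magnitude, since (6) yields $g_K\asymp e_1$ for $K\ge n$.

The extremal tensor in (a) is very simple. Take $n$ independent bits, each equal to $1$ with probability $\varepsilon\le1/(2n)$, and condition on the event that they are not all $1$. Call the resulting law $W_\varepsilon$. Appendix G shows that
$$e_1(W_\varepsilon)\asymp\varepsilon^n,\qquad g_K(W_\varepsilon)\asymp\varepsilon^{2n-K}\quad(2\le K\le n),\qquad e_n(W_\varepsilon)=0.\tag{8}$$

### 4.2 Adding classes to an arbitrary rank

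**Theorem 4.2** *For every $P$, every $r\ge1$ and $1\le k\le n-1$,*
$$e_r(P)-e_{r+k}(P)\ge\frac1{6n^2}\left(\frac{e_r(P)}{rM}\right)^{2-(k+1)/n}.\tag{9}$$
*If $I_1>r$, the exponent is optimal for all these $k$ simultaneously. Namely, there are tensors $P_\varepsilon$, for small $\varepsilon>0$, with*
$$e_r\asymp\varepsilon^n,\qquad e_r-e_{r+k}\asymp\varepsilon^{2n-k-1},\qquad e_{r+n-1}=0 .$$

The proof is in Appendix I. The case $k=1$ shows that an optimal factorization with an empty class must be exact. The case $k=n-1$ shows that a positive error always falls by a fixed fraction within $n-1$ further ranks. Over $n-2$ further ranks it can be arbitrarily close to constant, in relative terms.

## 5 The explained fraction of total correlation

Define the worst-case explained fraction of a format by
$$\gamma_K=\inf\big\{g_K(P)/e_1(P):\ e_1(P)>0\big\}.$$
Every tensor is the sum of its $N$ fibres along mode $n$, so $\gamma_K=1$ for $K\ge N$.

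**Theorem 5.1** *If $K<n$, then $\gamma_K=0$. If $n\le K\le N$, then*
$$\frac{K-n+1}{N}\le\gamma_K\le C\,(n\ln n)\,\frac KN,\tag{10}$$
*where $C$ is an absolute constant. If in addition $I_n\ge N$ or $I_1=\dots=I_{n-1}=2$, then $\gamma_K\le K/N$.*

The proof is in Appendix J. The condition $I_n\ge N$ describes, for example, a database with at least as many images as pixels. In that case, and for binary data, the two bounds differ by $(n-1)/N$. The upper bound in (10) also shows that the left side of (5) must depend on the mode sizes.

## 6 An example

Let $n\ge3$ and consider $W_\varepsilon$ for small $\varepsilon$. Every matricization of this tensor is a rank-one matrix with one entry set to zero. Hence NMF with two classes fits every matricization exactly. By (8), NTF with up to $n-1$ classes removes only a fraction $O(\varepsilon)$ of the rank-one error, and $n$ classes remove all of it. The returns are increasing: from the third class to the $n$th, each is worth about $1/\varepsilon$ times as much as the one before.

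This affects the choice of the rank. With $\lambda=\varepsilon^{n+1/2}$, the penalized error $e_K+\lambda K$ increases strictly for $1\le K\le n-1$, and has its global minimum at $K=n$. A forward search that looks fewer than $n-1$ ranks ahead stops at the independence model, even if it solves each factorization problem globally.

The zero entry is not essential. By (3), $e_K(P)$ is the minimum of a jointly continuous function over the compact set of channels from $Y$ to $X$. It is therefore continuous in $P$, and positive tensors close enough to $W_\varepsilon$ have the same plateau.

## 7 Conclusions

We have described the optimal gain of KL tensor factorization for every tensor, up to factors depending on the format. The order of the tensor is exactly the number of classes needed to guarantee a fixed fraction of the total correlation. Below that number, the guaranteed gain follows a power law with exponent $2-K/n$.

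We have not determined $\gamma_K$ exactly for $3\le n\le K<N$, and we have not optimized $C_n$. The results concern optimal errors, and make no claim about the limit that an iterative algorithm reaches from a random start.

## Appendix A: Proof of Proposition 2.1

Given a representation of $P$, replace each $V_l$ by the product of its marginals. Joint convexity of $D$ gives $e_K\le\sum_la_l\mathrm{TC}(V_l)$.

Conversely, let $O=\sum_lb_lq_l$ be optimal, with product distributions $q_l$. Define $a_lV_l=P\,b_lq_l/O$ entrywise, with $0/0=0$. Then
$$D(P\|O)=\sum_lD(a_lV_l\|b_lq_l)=\sum_l\big[a_lD(V_l\|q_l)+d(a_l\|b_l)\big]\ge\sum_la_l\mathrm{TC}(V_l).\qquad\square$$

## Appendix B: Proof of Theorem 2.1

We reveal the row one symbol at a time. Bhatt et al. (2021) use the same chain rule for quantization; the additional point here is the bound on the rank. For $1\le s<m$ put
$$h_s(j)=\Pr(Y_1=s\mid Y_1\ge s,\,Y_2=j),\qquad \bar h_s=\Pr(Y_1=s\mid Y_1\ge s),$$
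with value $0$ if the conditioning event is null.

For $J\subseteq[m-1]$, define a distribution $O_J$ as follows. Draw $Y_2=j$ from its marginal under $P$, and toss $m$ independent coins. Coin $s<m$ succeeds with probability $h_s(j)$ if $s\in J$, and with probability $\bar h_s$ otherwise. Coin $m$ always succeeds. Let $Y_1$ be the index of the first success.

Then $O_{[m-1]}=P$ and $O_\emptyset=\Pi$. The chain rule gives $D(P\|O_J)=\sum_{s\in[m-1]\setminus J}d_s$, where
$$d_s=\sum_j\Pr(Y_1\ge s,Y_2=j)\,\big[d(h_s(j)\|\bar h_s)+d(1-h_s(j)\|1-\bar h_s)\big].$$
In particular $\sum_sd_s=e_1$.

Let $X$ be the first success among the coins in $J\cup\{m\}$. Let $X'$ be the first success among the other coins, or $\infty$ if there is none. Then $Y_1=\min(X,X')$, and $X'$ is independent of $(X,Y_2)$. So $Y_1$ and $Y_2$ are conditionally independent given $X$, and $O_J$ has rank at most $|J|+1$. Choosing for $J$ the indices of the $K-1$ largest $d_s$ proves the inequality.

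For sharpness we use a local estimate, valid in any format. Let $U$ be uniform, let $\Delta$ have mean zero, and put $P_\delta=U(1+\delta\Delta)$. With the norm of $L^2(U)$, as $\delta\to0$,
$$D(P_\delta\|U)=\big(\tfrac12+o(1)\big)\delta^2\|\Delta\|^2,\qquad e_K(P_\delta)\ge\big(\tfrac12+o(1)\big)\inf_{\operatorname{rank}A\le K}\|1+\delta\Delta-A\|^2.\tag{11}$$
Indeed, $d(a\|b)=(\frac12+o(1))(a-b)^2$ as $a,b\to1$. An optimal $O_\delta$ satisfies $D(P_\delta\|O_\delta)\le D(P_\delta\|U)\to0$, so $O_\delta/U\to1$.

Now take the format $m\times m$ and $\Delta(i,j)=m\mathbf 1\{i=j\}-1$. The marginals are uniform and $\|\Delta\|^2=m-1$. The matrix $1+\delta\Delta$ has singular values $m,\delta m,\dots,\delta m$. By the Eckart–Young theorem, the infimum in (11) is at least $(m-K)\delta^2$. Hence $e_K/e_1\ge(m-K)/(m-1)-o(1)$. $\square$

## Appendix C: Proof of Lemma 3.1

Put $a=P(B)$, $b=\Pi(B)$ and $\theta=1-a/b\le1$. The tensor $O=\Pi(1-\theta\mathbf 1_B)$ satisfies
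$$D(P\|\Pi)-D(P\|O)=a\ln(a/b)-a+b=d(a\|b).$$
If $\theta\le0$, it has rank at most two. Otherwise let $u_1,\dots,u_s$, with $s\le K$, be the indicators of the restrictions that define $B$. Then
$$1-\theta u_1\cdots u_s=\sum_{i=1}^{s-1}u_1\cdots u_{i-1}(1-u_i)+u_1\cdots u_{s-1}(1-\theta u_s).\tag{12}$$
Each of the $s$ terms is a nonnegative rank-one tensor, so $O$ has rank at most $K$. $\square$

## Appendix D: Proof of Lemma 3.2

We use induction on $n$, for all $K$, $c$ and $\eta$ at once. If $n=0$, the claim follows from the hypothesis for $S=\emptyset$. If $K=0$, then $\mu\equiv0$ and $c\le\eta$, so the claim holds again.

Let $n,K\ge1$ and put $\rho=\min(1,x_{1n},\dots,x_{Kn})$. For $S\subseteq[n-1]$ define
$$\mu'(S)=\mu(S\cup\{n\})-\rho\,\mu(S)=\sum_{l=1}^Ka_l(x_{ln}-\rho)\prod_{j\in S}x_{lj}.$$
All its coefficients are nonnegative. We claim that
$$\mu'([n-1])\ge(1-\rho)c-2\cdot3^{n-1}\eta.\tag{13}$$
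If $\rho=1$, this follows from $\mu'\ge0$. If $\rho<1$, one coefficient vanishes, so $\mu'$ has $K-1$ terms. Also $|\mu'(S)-(1-\rho)c|\le2\eta$ for $|S|\le K-1$. The induction hypothesis then gives (13).

The induction hypothesis, applied to $\mu$ on the subsets of $[n-1]$, also gives $\mu([n-1])\ge c-3^{n-1}\eta$. Therefore
$$\mu([n])=\mu'([n-1])+\rho\,\mu([n-1])\ge c-3^n\eta.\qquad\square$$

## Appendix E: Proof of Theorem 3.1

*Lower bound.* Some cell with $P(y)>\Pi(y)$ carries at least $1/M$ of $D_+(P\|\Pi)$, unless this quantity is zero. For $|S|\le K$, some cell of $P_S$ carries at least $1/M$ of $\mathrm{TC}(P_S)$. Lemma 3.1 applies to both boxes. So $Mg_K$ is at least the larger of the two terms of $G_K$.

*Upper bound.* Let $U$ be a positive product distribution, and write $G=G_K(P\|U)$ and $D_+=D_+(P\|U)$. Let $O$ attain $e_K$. Put
$$R=P/U,\qquad A=O/U,\qquad u=\sqrt A-1,\qquad \Gamma=\sum_yU(y)u(y)^2 .$$
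Since $e_1\le D(P\|U)$,
$$g_K\le D(P\|U)-D(P\|O)=\sum_yU(y)h(y),\qquad h=d(R\|1)-d(R\|A)=R\ln A-A+1 .$$

*Step 1: a bound in each cell.* Suppose that $R>1$. By (2),
$$u^2\le2(\sqrt A-\sqrt R)^2+2(\sqrt R-1)^2\le2d(R\|A)+2d(R\|1).$$
Hence $h\le2d(R\|1)-u^2/2$.

Suppose that $R\le1$. From $\ln A\le2u$ and $A-1=2u+u^2$ we get
$$h\le2(1-R)(1-\sqrt A)-u^2\le2(1-R)(1-A)_+-u^2.$$
Writing $\delta=(U-P)_+$ and summing over the cells gives
$$g_K\le2D_++2\sum_y\delta(y)\big(1-A(y)\big)_+-\Gamma/2.\tag{14}$$

*Step 2: passing to marginals.* Let $w_S=\min(1,|1-O_S/U_S|)$. By (4), and because $(1-A)_+\le1$, we have $(1-A(y))_+\le3^n\sum_{|S|\le K}w_S(y_S)$. Thus
$$\sum_y\delta(y)\big(1-A(y)\big)_+\le3^n\sum_{|S|\le K}\sum_z\delta_S(z)w_S(z).\tag{15}$$
Marginalization does not increase the Hellinger distance. Together with (2), this gives
$$\sum_zU_Sw_S^2\le6\sum_z\big(\sqrt{O_S}-\sqrt{U_S}\big)^2\le6\Gamma.\tag{16}$$

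*Step 3: the marginals of $\delta$.* Let $\sigma=(P-U)_+$, so that $D(U+\sigma\|U)=D_+$. We have $\delta_S=U_S-P_S+\sigma_S$ and $0\le\delta_S\le U_S$. It follows that
$$\delta_S\le(U_S-P_S)_++\min(U_S,\sigma_S).$$
Apply (2) to each of the two terms, and then the log-sum inequality. For $|S|\le K$ this yields
$$\sum_z\frac{\delta_S^2}{U_S}\le12D(P_S\|U_S)+12D(U_S+\sigma_S\|U_S)\le12\,G.\tag{17}$$

*Step 4: conclusion.* By (16), (17) and the Cauchy–Schwarz inequality, each inner sum in (15) is at most $\sqrt{72\,G\Gamma}$. There are at most $2^n$ sets $S$. Therefore (14) gives
$$g_K\le2G+2\cdot6^n\sqrt{72\,G\Gamma}-\Gamma/2\le(2+144\cdot36^n)\,G\le C_nG.$$
The choice $U=\Pi$, after deleting zero slices, gives (5). $\square$

## Appendix F: Proof of Lemma 4.1

If $P(B)\ge\Pi(B)$ or $L\le K$, Lemma 3.1 gives $g_K\ge t$, which suffices. So assume that $L>K$, and that $b=\Pi(B)$ and $\Delta=b-P(B)$ are positive. By (2),
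$$t\le\Delta^2/b\le b.\tag{18}$$

Order the $L$ conditions that define $B$ by increasing marginal probability. Let $B^k$ be the box defined by the first $k$ of them. Then $B^L=B$, and $\beta=\Pi(B^K)$ satisfies $b\le\beta\le b^{K/L}$. The box $B^K$ is the disjoint union of $B$ and the boxes $B^{k-1}\setminus B^k$, $K<k\le L$. Hence
$$\Delta=(\Pi-P)(B^K)+\sum_{k=K+1}^L(P-\Pi)(B^{k-1}\setminus B^k).$$

One of these at most $n$ terms is at least $\Delta/n$. Call its box $B'$. Either $B'$ restricts at most $K$ modes, or $P(B')>\Pi(B')$. In both cases Lemma 3.1 applies.

Put $x=|P(B')-\Pi(B')|\ge\Delta/n$. Since $\Pi(B')\le\beta$, (2) gives
$$g_K\ge\frac{x^2}{\big(\sqrt{P(B')}+\sqrt{\Pi(B')}\big)^2}\ge\frac{x^2}{2(2\beta+x)}\ge\frac{\Delta^2}{6n^2\beta}.$$
The last step uses monotonicity in $x$ and $\Delta/n\le\beta$. Finally, by (18),
$$\Delta^2/\beta\ge(\Delta^2/b)\,b^{1-K/L}\ge t^{2-K/L}.\qquad\square$$

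## Appendix G: Proof of Proposition 4.1 and of (8)

Let $L$ range over the indices with $t_L>0$, and let $\tau$ be the maximum in the statement. In each mode we use the symbol $0$ and one symbol $L$ for each such index. Give $L$ the probability $\varepsilon_L=t_L^{1/L}/(2n)$, and give $0$ the remaining probability, which is at least $1/2$. Let $U$ be the product of these distributions.

The boxes $F_L=\{y_1=\dots=y_L=L\}$ are disjoint. Their union $F$ has mass $\varphi=\sum_L\varepsilon_L^L\le1/2$ under $U$. Let $P$ be $U$ conditioned on the complement of $F$.

*Upper bound.* By (2),
$$D_+(P\|U)\le\varphi^2/(1-\varphi)\le2n^2\tau.$$
For $|S|\le K$, put $f_L=U(F_L\mid Y_S)$ and $f=\sum_Lf_L$. Then $P_S/U_S=(1-f)/(1-\varphi)$ and $\mathbb E_Uf=\varphi$. With $s=|S\cap[L]|\le\min(K,L)$, the function $f_L$ equals $\varepsilon_L^{L-s}$ on an event of probability $\varepsilon_L^s$, and vanishes elsewhere. So $\mathbb E_Uf_L^2=\varepsilon_L^{2L-s}\le\tau$. By (2) again,
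$$D(P_S\|U_S)\le\frac{\operatorname{Var}_Uf}{(1-\varphi)^2}\le4n^2\tau.$$
The last assertion of Theorem 3.1 gives $g_K\le6n^2C_n\tau$.

*Lower bound.* Every cell of $F$ has $y_1\ne0$ and $y_2\ne0$. Given $j$, choose $i\in\{1,2\}$ with $i\ne j$. Then
$$P(Y_j=L)\ge U(Y_j=L,\,Y_i=0)\ge\varepsilon_L/2.$$
Since $P(F_L)=0$, we obtain
$$d\big(P(F_L)\|\Pi(F_L)\big)=\Pi(F_L)\ge t_L/(4n)^n.$$
Lemma 4.1, applied to each $F_L$, gives $g_K\ge\tau/(6n^2(4n)^{2n})$. This proves the proposition.

If $t_n=(2n\varepsilon)^n$ and all other $t_L$ vanish, then $P=W_\varepsilon$ after renaming a symbol. By (12), this tensor has rank at most $n$. So $e_n=0$ and $e_1=g_n$, and (8) follows. $\square$

## Appendix H: Proof of Theorem 4.1

(a) Some cell $y$ has $d(P(y)\|\Pi(y))\ge e_1/M$, and $e_1/M\le1$. Lemma 4.1 with $L=n$ gives (6). By (8), $g_K(W_\varepsilon)\asymp e_1(W_\varepsilon)^{2-K/n}$ as $\varepsilon\to0$, so the exponent is optimal.

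(b) The right inequality is immediate from (1). Put $t=g_L/(2C_nM)\le1$. By Theorem 3.1, one of the two terms of $G_L(P\|\Pi)$ is at least $Mt$.

If it is $D_+$, Lemma 3.1 applied to a single cell gives $g_K\ge t$. Otherwise $\mathrm{TC}(P_S)\ge Mt$ for some $S$. We may take $|S|=L$, because total correlation does not decrease when modes are added. Some cell of $P_S$ then contributes at least $t$, and Lemma 4.1 applies.

(c) Necessity follows from (b) as $\varepsilon\to0$. For sufficiency, apply Proposition 4.1 with $t_L=\varepsilon^{\alpha_L}$. By (7), the maximum there is attained at $L=K$. $\square$

## Appendix I: Proof of Theorem 4.2

*The inequality.* Take an optimal representation $P=\sum_{l\le r}a_lV_l$ in (3). Some $l$ has $a_l\mathrm{TC}(V_l)\ge e_r/r$. Split $V_l$ optimally into $k+1$ classes. Then (3) gives
$$e_r-e_{r+k}\ge a_l\,g_{k+1}(V_l).$$
Apply (6) to $V_l$, and use $a_l\ge a_l^\alpha$ for $\alpha=2-(k+1)/n\ge1$. This proves (9).

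*Sharpness.* For $r=1$ use (8). For $r\ge2$, put $\beta=1/(2r(r+n))$ and $\eta=\beta/\mathrm e$, where $\mathrm e$ is Euler's number. Add $r-1$ new symbols to each mode of $W_\varepsilon$. Let $P$ equal $\eta W_\varepsilon$ on the old cells, and give mass $(1-\eta)/(r-1)$ to each of the $r-1$ new diagonal cells. In view of (8), it suffices to prove
$$e_{r-1+K}(P)=\eta\,e_K(W_\varepsilon),\qquad1\le K\le n.\tag{19}$$
The inequality "$\le$" follows by giving each new diagonal cell its own class.

For the converse, let $Z=0$ on the old cells and $Z=z$ on the $z$th new diagonal cell. The variable $Z$ is a function of each single $Y_j$. So, for an optimal $X$ with $r-1+K$ values,
$$e_{r-1+K}(P)=(n-1)H(Z|X)+\eta\,\mathrm{TC}(Y|X,Z=0).\tag{20}$$
The left side is at most $\eta n\ln2$, which gives $H(Z|X)\le2\eta\ln2$.

For each $z\ge1$ there is a value $l_z$ with $\Pr(X=l_z,Z=z)\ge\beta$. These values are distinct, since otherwise $H(Z|X)\ge2\beta\ln2$. Put $w_z=\Pr(X=l_z,Z=0)$. Then
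$$H(Z|X)\ge\sum_{z\ge1}w_z\ln(\beta/w_z).\tag{21}$$

Choose a value $l_0$ different from all the $l_z$, and put $w_0=\Pr(X=l_0,Z=0)$. Obtain $X'$ from $X$ by replacing every $l_z$ with $l_0$, so that $X'$ has $K$ values. With $w=\sum_{z\ge0}w_z\le\eta$, the bound $w_0\ln(w/w_0)\le w-w_0$ and (21) give
$$\eta H(X|X',Z=0)=\sum_{z\ge0}w_z\ln\frac w{w_z}\le\sum_{z\ge1}w_z\ln\frac{\mathrm e\eta}{w_z}\le H(Z|X).\tag{22}$$

Conditionally on $Z=0$,
$$\mathrm{TC}(Y|X')-\mathrm{TC}(Y|X)=\sum_jI(Y_j;X|X')-I(Y;X|X')\le(n-1)H(X|X'),$$
because $I(Y_j;X|X')\le I(Y;X|X')\le H(X|X')$. Combining this with (20) and (22), we find
$$\eta\,e_K(W_\varepsilon)\le\eta\,\mathrm{TC}(Y|X',Z=0)\le e_{r-1+K}(P).\qquad\square$$

## Appendix J: Proof of Theorem 5.1

We have $g_1=0$, and (8) gives $\gamma_K=0$ for $2\le K<n$. Let $n\le K\le N$ from now on.

*Lower bound.* Put $s=K-n+1$. Relabel the symbols of each of the first $n-1$ modes independently and uniformly at random. Select the first $s$ fibres along mode $n$ in lexicographic order. Each fibre is selected with probability $s/N$. So, for some relabelling, the selected fibres carry at least $se_1/N$ of the sum $D(P\|\Pi)$.

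Let $O=P$ on the selected fibres and $O=\Pi$ elsewhere. Then $D(P\|O)\le(1-s/N)e_1$. If $v$ indexes the last selected fibre, the remaining cells form the disjoint boxes
$$\{y_1=v_1,\dots,y_{j-1}=v_{j-1},\ y_j>v_j\},\qquad j=1,\dots,n-1.$$
Hence $O$ has rank at most $s+n-1=K$.

*The case $I_n\ge N$.* Take the $N\times N$ matrix $P_\delta$ of Appendix B, and read its row index as $(y_1,\dots,y_{n-1})$. The row marginal is uniform, hence a product, so the tensor and the matrix have the same $e_1$. Matricization does not increase the rank, so the tensor has at least the error $e_K$ of the matrix. Thus $\gamma_K\le(K-1)/(N-1)\le K/N$.

*The binary case.* Let $P$ be uniform on the $N=2^{n-1}$ vectors of even weight in $\{0,1\}^n$, so that $e_1=\ln2$. We claim that every distribution $V$ on these vectors satisfies
$$\mathrm{TC}(V)\ge(1-\max_yV(y))\ln2.\tag{23}$$

Let $q$ be the product of the marginals of $V$, and let $y^*$ maximize $q$. Put $b_j=2q_j(y_j^*)-1\in[0,1]$. Then $q(\text{even})-q(\text{odd})=\pm\prod_jb_j$, with the plus sign when $y^*$ is even.

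If $y^*$ is odd, then $q(\text{even})\le1/2$, and so $D(V\|q)\ge\ln2$. If $y^*$ is even, then
$$\prod_jb_j\le\prod_j\frac{1+b_j}{2}=q(y^*),$$
so $q(\text{even}\setminus\{y^*\})\le q(\text{odd})$. Conditioning both distributions on $Y\ne y^*$, the chain rule gives $D(V\|q)\ge(1-V(y^*))\ln2$. This proves (23).

In (3) we have $a_l\max_yV_l(y)\le1/N$. Hence $e_K\ge(1-K/N)\ln2$, and $\gamma_K\le K/N$.

*General formats.* As for the best rank-one approximation ratio, we use a Gaussian tensor. Let $\mathcal T$ be the set of tensors of unit Euclidean norm and real rank at most $K+1$. If $A$ has rank at most $K$, then $A-1$ has real rank at most $K+1$. So (11) and $e_1\le D(P_\delta\|U)$ give, for every nonzero $\Delta$ of mean zero,
$$\gamma_K\le\sup_{T\in\mathcal T}\frac{\langle\Delta,T\rangle^2}{\|\Delta\|_2^2}.\tag{24}$$

We use three published facts. Here $c$ and $C$ are absolute constants, which may change between occurrences.

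1. A family of sets defined by one polynomial inequality, of degree at most $n$ in $p$ parameters, has Vapnik–Chervonenkis (VC) dimension at most $2p\log_2(12n)$ (Anthony and Bartlett 1999, Theorem 8.3).
2. The indicators of a family of VC dimension $v$ have, in $L^2$ of any probability measure, an $\epsilon$-net of size at most $(2/\epsilon)^{Cv}$ for $0<\epsilon<1$ (Vershynin 2018, Theorem 8.3.18).
3. For a standard Gaussian vector $\xi$, $\mathbb E\sup_{T\in\mathcal T}\langle\xi,T\rangle\le C\int_0^\infty\sqrt{\ln\mathcal N(t)}\,dt$, where $\mathcal N(t)$ is the Euclidean covering number of $\mathcal T$. This is Dudley's inequality (Vershynin 2018, Sect. 8.1).

By fact 1, the half-spaces $\{x:\langle x,T\rangle\ge0\}$ with $T\in\mathcal T$ have VC dimension
$$v\le2(K+1)\,nI_n\log_2(12n).$$
Two half-spaces whose unit normals form an angle $\theta$ differ on a set of Gaussian measure $\theta/\pi$, and the normals are at distance at most $\theta$. Fact 2 therefore gives $\ln\mathcal N(t)\le Cv\ln(C/t)$ for $t\le2$, while $\mathcal N(t)=1$ for $t>2$. Fact 3 then gives $\mathbb E\sup_T\langle\xi,T\rangle\le C\sqrt v$.

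Let $\Delta$ be $\xi$ minus the mean of its entries. The subtracted tensor is centred and independent of $\Delta$. By Jensen's inequality, $\mathbb E\sup_T\langle\Delta,T\rangle\le C\sqrt v$ as well. Since $\mathbb E\|\Delta\|_2\ge c\sqrt M$, some realization makes the right side of (24) at most
$$Cv/M\le C(n\ln n)K/N.\qquad\square$$
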